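\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks[1]
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pfend}{\hfill$\blacksquare$\medskip}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thrm}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A Short Proof of Prescribed-Time Convergence of Interconnected Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a network of prescribed-time controlled systems, each system may have its own gain that blows up at the terminal time $T$. Krishnamurthy, Khorrami, and Tzes showed that the state of such a network tends to zero as $t\to T$ if its Lyapunov certificates satisfy linearly coupled differential inequalities, the coupling is diagonally stable, and the gains are increasing functions growing at least quadratically and at most polynomially in $1/(T-t)$. In this paper, we prove this theorem in two elementary steps. We evaluate each inequality at the instant where the exponentially weighted certificate is largest, which cancels the gain, and we add up the results. Only the quadratic lower bound on the gains is used, so that monotonicity and polynomial boundedness can be dropped. The accompanying cascade and Hurwitz criteria follow in the same way. We also obtain a class ${\cal KL}$ estimate of the state under additional bounds on the certificates, and show by an example that the certificate property alone does not give such an estimate.
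\end{abstract}

\section{Introduction}

Prescribed-time control aims to bring the state of a system to the origin at a time $T$ that is selected in advance and is the same for all initial conditions \cite{SWHK17,KKK20}. The usual designs rely on a scaling of the state \cite{SWHK17} or of time \cite{KKK20}, and lead to gains that grow without bound as $t\to T$. Surveys of the area can be found in \cite{SYL23,Bin26}. When separately designed systems are coupled, their gains can grow at very different rates, and no single change of the time variable makes all of them constant.

This problem was addressed by Krishnamurthy, Khorrami, and Tzes \cite{KKT24} for prescribed-time input-to-state stable (PT-ISS) systems with non-negative Lyapunov certificates $V_1,\ldots,V_N$ satisfying $\dot V_i\le\varphi_i(t)(AV)_i$. Here, $A$ has negative diagonal and positive off-diagonal entries. Their main theorem \cite[Theorem~6]{KKT24} gives prescribed-time convergence if $-A$ is Lyapunov diagonally stable and the $\varphi_i$ are polynomially bounded blow-up functions dominating a positive multiple of $(T-t)^{-2}$. Another prescribed-time small-gain criterion was developed in \cite{ZLZ24} for use in distributed optimization.

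Two Lyapunov constructions are available for inequalities of this type:
\begin{itemize}
\item Weighted sum \cite{KKT24}: A theorem from \cite{BBP78} provides a positive row vector $q$ with $qA$ negative, and a decay rate is defined by optimizing over $q$. The function $\sum_iq_iV_i/\varphi_i$ is differentiated using the monotonicity of the gains, and is estimated by the Gr\"onwall-Bellman inequality. The factors $\varphi_i$ are then removed by two lemmas on products of polynomially growing and exponentially decaying signals.
\item Weighted maximum (e.g., \cite{Ran12,FBJ16}): The theory of positive systems provides a positive column vector $w$ with $Aw$ negative, and $\max_iV_i/w_i$ serves as a Lyapunov function. It is known to tolerate positive scalings of the rows of $A$ \cite{FBJ16}, and can therefore also be adapted to the present problem without growth restrictions. This route needs the existence theorem for $w$, the Dini derivative of a maximum, and a comparison argument.
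\end{itemize}
Both constructions first convert the hypothesis on $A$ into a positive vector and then integrate a differential inequality for a composite function.

In this paper, we show that neither step is needed. At a positive time at which a signal attains its maximum so far, its derivative is non-negative. Only the sign of $\varphi_i$ matters in the resulting inequality, so $\varphi_i$ can be cancelled. What remains is an algebraic inequality for the peak values, to which the definition of diagonal stability applies directly. The entire proof of the main theorem consists of Lemma~\ref{lem:peak} and the paragraph following Theorem~\ref{thm:main}. It uses no property of the gains other than their lower bound. As in the proofs in \cite{KKT24}, the conclusion is that the certificates converge exponentially in prescribed time and that every solution on $[0,T)$ tends to zero. The stronger class ${\cal KL}$ form of convergence requires an additional hypothesis, as explained in Remark~1.

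The ideas behind the proof are classical. Truncated norms and exponential weights belong to input-output stability theory \cite{DV75}, and vector inequalities between supremum norms underlie trajectory-based small-gain theorems \cite{JTP94,DRW07} (see \cite{JL26} for a survey). Adding subsystem inequalities with diagonal weights is standard for large-scale systems \cite{MH78}. Evaluating an inequality at a maximum point is the basic step of the maximum principle \cite{PW67}, and componentwise maximum-norm bounds are used in a similar spirit for coupled singularly perturbed equations \cite{LM09}. Our contribution is to combine these ideas into a short proof of the results of \cite{KKT24} under weaker assumptions.

Section~\ref{sec:prelim} recalls the definitions, and Section~\ref{sec:peak} contains the lemma on peak values. The interconnection theorems are proved in Section~\ref{sec:main}. Two examples are given in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes the paper.

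\section{Preliminaries}
\label{sec:prelim}

Fix the prescribed time $T>0$. We study interconnections
\begin{align}
\dot x_i=f_i(x_1,\ldots,x_N,t),\quad i=1,\ldots,N,
\label{eq:sys}
\end{align}
where $x_i\in{\cal R}^{n_i}$, $t\in[0,T)$, and the $f_i$ are continuous. The overall state is denoted by $x$, the Euclidean norm by $|\cdot|$, and element-wise inequalities by $\le_e$ and $\ge_e$. Given a constant $p_0>0$, we write
\begin{align}
\xi(t)=\frac{T}{T-t},\qquad \tau(t)=p_0T(\xi(t)-1),
\label{eq:tau}
\end{align}
so that $\tau(0)=0$ and $\dot\tau=p_0\xi^2$. The next four definitions follow \cite{KKT24}.

\begin{definition}
Blow-Up Function: This is a positive, increasing, continuously differentiable function $\varphi$ on $[0,T)$ for which both $\varphi(t)$ and $\int_0^t\varphi(s)ds$ tend to infinity as $t\to T$. It is polynomially bounded if it lies between two polynomials in $\xi$ that are positive for $\xi\ge1$.
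\end{definition}

\begin{definition}
\label{def:exp}
Prescribed-Time Exponentially Convergent Signal: This is a signal $q$ that obeys $|q(t)|\le c\exp(-\int_{\tilde T}^t\varphi(s)ds)$ on some interval $(\tilde T,T)$, $0\le\tilde T<T$. Here, $c>0$ is a constant and $\varphi$ is a blow-up function that dominates a positive multiple of $\xi^2$ on that interval.
\end{definition}

\begin{definition}
\label{def:cert}
Prescribed-Time Exponentially Convergent Lyapunov Certificate: A non-negative function $V_i(x_i,t)$ is such a certificate (briefly, a certificate) for the $i^{th}$ system if, given the form of $V_i$ and the dynamics, prescribed-time exponential convergence of $V_i(x_i(t),t)$ implies $x_i(t)\to0$ as $t\to T$.
\end{definition}

\begin{definition}
Lyapunov Diagonally Stable Matrix: This is a square matrix $M$ for which $PM+M^TP$ is positive definite for some diagonal $P>0$.
\end{definition}

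\begin{definition}
\label{def:ptc}
Prescribed-Time Convergent (PT-C) System: We call \eqref{eq:sys} PT-C if every solution on $[0,T)$ tends to zero as $t\to T$. We call it uniformly PT-C if all solutions satisfy $|x(t)|\le\beta(|x(0)|,\mu(t)-\mu(0))$ with one class ${\cal KL}$ function $\beta$ and one blow-up function $\mu$.
\end{definition}

\noindent{\bf Remark 1:} In \cite[Definition~2]{KKT24}, PT-C is phrased through the ${\cal KL}$ estimate. However, the proofs of the interconnection theorems there end by applying the certificate property, and thus establish PT-C in the first sense above. The uniform version does not follow from the hypotheses of \cite[Theorem~6]{KKT24}, as Example~2 shows. Corollary~\ref{cor:kl} supplies it for a class of certificates that includes all continuous positive-definite ones.
\medskip

We abbreviate $V_i(x_i(t),t)$ to $V_i(t)$ and set $V=[V_1,\ldots,V_N]^T$. As in \cite{KKT24}, these signals are taken to be differentiable. The Lyapunov inequalities of interest are
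\begin{align}
\dot V_i\le\varphi_i(t)\Big[-a_iV_i+\sum_{j\ne i}b_{i,j}V_j\Big]=\varphi_i(t)(AV)_i
\label{eq:ineq}
\end{align}
for $i=1,\ldots,N$, where the constant matrix $A$ has diagonal entries $-a_i<0$ and off-diagonal entries $b_{i,j}\ge0$. Our only assumption on the gains is
\begin{align}
\varphi_i(t)\ge p_0\xi(t)^2=\dot\tau(t),\quad t\in[0,T),\ \ i=1,\ldots,N.
\label{eq:lower}
\end{align}
Separate lower bounds $p_{0i}\xi^2$, as in \cite{KKT24}, are covered by taking $p_0=\min_ip_{0i}$.

\section{Peak Values and Prescribed-Time Exponential Convergence}
\label{sec:peak}

Let $\lambda>0$. If $e^{\lambda\tau}V_i$ is bounded on $[0,T)$, then $V_i$ satisfies Definition~\ref{def:exp} with $\tilde T=0$ and $\varphi=\lambda p_0\xi^2$. It therefore suffices to bound the peak values
\begin{align}
m_i=\max_{0\le s\le t}e^{\lambda\tau(s)}V_i(s),\quad m=[m_1,\ldots,m_N]^T,
\label{eq:m}
\end{align}
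independently of $t\in[0,T)$. For each $t$, these maxima exist by continuity.

\begin{lemma}
\label{lem:peak}
Let non-negative differentiable signals $V_1,\ldots,V_N$ satisfy \eqref{eq:ineq} and \eqref{eq:lower}. Fix $\lambda>0$ and $t\in[0,T)$. Then, for each $i$,
\begin{align}
m_i=V_i(0)\qquad\mbox{or}\qquad(Am+\lambda m)_i\ge0.
\label{eq:alt}
\end{align}
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:peak}:} Let $W=e^{\lambda\tau}V$. If $m_i\ne V_i(0)$, then $W_i$ attains its maximum over $[0,t]$ at some $s>0$, and $\dot W_i(s)\ge0$. Hence,
\begin{align}
0\le\dot W_i(s)&\le\lambda\dot\tau(s)m_i+\varphi_i(s)(AW(s))_i\nonumber\\
&\le\varphi_i(s)(\lambda m+Am)_i.
\end{align}
The last step uses $\dot\tau\le\varphi_i$, $W_i(s)=m_i$, and $b_{i,j}W_j(s)\le b_{i,j}m_j$ for $j\neq i$. Dividing by $\varphi_i(s)>0$ gives the claim.\pfend

\noindent{\bf Remark 2:} Different systems may peak at different instants. Since the gains are absent from \eqref{eq:alt}, they never have to be compared with each other, differentiated, or bounded from above.

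\section{Cascade and Feedback Interconnections}
\label{sec:main}

We treat two systems first and then an arbitrary number of systems. Each theorem is deduced directly from Lemma~\ref{lem:peak}, so the main result, Theorem~\ref{thm:main}, can be read on its own. In every case, we obtain an estimate
\begin{align}
|V(t)|\le\kappa(|V(0)|)e^{-\lambda\tau(t)},
\label{eq:decay}
\end{align}
where the constant $\lambda>0$ and the class ${\cal K}_\infty$ function $\kappa$ do not depend on the solution. By the opening observation of Section~\ref{sec:peak} and Definition~\ref{def:cert}, this estimate implies PT-C.

\begin{thrm}
\label{thm:cascade}
Let $N=2$, and let certificates $V_1,V_2$ for \eqref{eq:sys} satisfy the cascade inequalities
\begin{align}
\dot V_1\le-\varphi_1V_1,\qquad\dot V_2\le\varphi_2[-aV_2+\varphi_3\,p(V_1)].
\end{align}
Suppose that $a>0$, $p$ is a polynomial with $p(0)=0$, $\varphi_1$ and $\varphi_2$ obey \eqref{eq:lower}, and $|\varphi_3(t)|$ is bounded by a polynomial in $\xi(t)$. Then, \eqref{eq:decay} holds and the interconnection is PT-C.
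\end{thrm}

\noindent{\bf Proof of Theorem~\ref{thm:cascade}:} The signal $e^\tau V_1$ is non-increasing, so $V_1\le V_1(0)e^{-\tau}$. Thus, $|p(V_1)|\le\overline p(V_1(0))e^{-\tau}$, where $\overline p$ is $p$ with its coefficients replaced by their absolute values. By \eqref{eq:tau}, $c=\sup_t|\varphi_3|e^{-\tau/2}$ is finite. With $U=e^{-\tau/2}$ and $b=c\,\overline p(V_1(0))$, we have
\begin{align}
\dot U=\dot\tau[-U/2],\qquad\dot V_2\le\varphi_2[-aV_2+bU].
\end{align}
Apply Lemma~\ref{lem:peak} to $(U,V_2)$ with $\lambda=\frac12\min\{1,a\}$. Since $m_1=1$, either $m_2=V_2(0)$ or $(a-\lambda)m_2\le b$. Hence, $m_2\le V_2(0)+2b/a$, and \eqref{eq:decay} holds with $\kappa(r)=2r+2c\,\overline p(r)/a$.\pfend

\begin{thrm}
\label{thm:two}
Let $N=2$, and let certificates $V_1,V_2$ for \eqref{eq:sys} satisfy \eqref{eq:ineq} and \eqref{eq:lower}. If $a_1a_2>b_{1,2}b_{2,1}$, then \eqref{eq:decay} holds with a linear $\kappa$ and the interconnection is PT-C.
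\end{thrm}

\noindent{\bf Proof of Theorem~\ref{thm:two}:} Pick $0<\lambda<\min\{a_1,a_2\}$ such that $\Delta=(a_1-\lambda)(a_2-\lambda)-b_{1,2}b_{2,1}>0$. For $\{i,j\}=\{1,2\}$, either case of \eqref{eq:alt} gives $(a_i-\lambda)m_i\le b_{i,j}m_j+a_iV_i(0)$. Eliminating $m_j$ yields $\Delta m_i\le(a_j-\lambda)a_iV_i(0)+b_{i,j}a_jV_j(0)$, which implies \eqref{eq:decay}.\pfend

The next theorem contains the convergence result of \cite[Theorem~6]{KKT24}.

\begin{thrm}
\label{thm:main}
Let certificates $V_1,\ldots,V_N$ for \eqref{eq:sys} satisfy \eqref{eq:ineq} with any gains obeying \eqref{eq:lower}. If $-A$ is Lyapunov diagonally stable, then there are constants $C,\lambda>0$, depending only on $A$, such that along every solution,
\begin{align}
|V(t)|\le C|V(0)|e^{-\lambda\tau(t)}.
\label{eq:main}
\end{align}
In particular, the interconnection is PT-C.
\end{thrm}

\noindent{\bf Proof of Theorem~\ref{thm:main}:} By hypothesis, $z^TPAz$ is a negative-definite form for some $P=\diag(\pi_1,\ldots,\pi_N)>0$. Pick $\lambda>0$ such that $z^TPAz\le-2\lambda z^TPz$ for all $z$. Fix $t$. Lemma~\ref{lem:peak} gives
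\begin{align}
-m_i(Am+\lambda m)_i\le a_iV_i(0)^2,
\end{align}
because the left side is at most $a_im_i^2=a_iV_i(0)^2$ in the first case of \eqref{eq:alt} and at most zero in the second. Multiplying by $\pi_i$ and adding, we get
\begin{align}
\lambda m^TPm\le-m^TP(Am+\lambda m)\le\sum_{i=1}^N\pi_ia_iV_i(0)^2.
\end{align}
Thus, $e^{\lambda\tau(t)}|V(t)|\le|m|\le C|V(0)|$ with $C^2=\max_i(\pi_ia_i)/(\lambda\min_i\pi_i)$, which is \eqref{eq:main}. Along a solution on $[0,T)$, each $V_i$ is therefore prescribed-time exponentially convergent. As $V_i$ is a certificate, $x_i(t)\to0$ as $t\to T$.\pfend

For matrices with non-negative off-diagonal entries, the hypothesis of Theorem~\ref{thm:main} is known to be equivalent to $A$ being Hurwitz (see, e.g., \cite{Ran12}). The Hurwitz form of the result can also be obtained without this equivalence.

\begin{thrm}
\label{thm:hurwitz}
Let certificates $V_1,\ldots,V_N$ for \eqref{eq:sys} satisfy \eqref{eq:ineq} and \eqref{eq:lower}, and let $A$ be Hurwitz. Then, for every $\lambda>0$ such that $A+\lambda I$ is Hurwitz, \eqref{eq:main} holds with $C$ depending only on $A$ and $\lambda$. In particular, the interconnection is PT-C.
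\end{thrm}

\noindent{\bf Proof of Theorem~\ref{thm:hurwitz}:} Let $B=A+\lambda I$ and $D=\diag(a_1,\ldots,a_N)$. Lemma~\ref{lem:peak} gives $-Bm\le_eDV(0)$. For large $c$, we have $B+cI\ge_e0$, and so $e^{Bs}=e^{-cs}e^{(B+cI)s}\ge_e0$ for $s\ge0$. Therefore, $-B^{-1}=\int_0^\infty e^{Bs}ds\ge_e0$. Multiplying by this matrix yields $m\le_e-B^{-1}DV(0)$, and \eqref{eq:main} follows.\pfend

\noindent{\bf Remark 3:} Theorem~\ref{thm:cascade} covers Theorems~1 and~2 of \cite{KKT24} (for the former, take $\varphi_3=1$ and $p(r)=br$). Theorem~\ref{thm:two} covers Theorems~3 and~4 there, and Theorem~\ref{thm:hurwitz} covers Theorem~5. The only polynomial bound that remains is the one on the cascade coupling coefficient $\varphi_3$.
\medskip

Since \eqref{eq:decay} is uniform over solutions, it gives a uniform bound on the state whenever the certificates bound the state quantitatively.

\begin{corollary}
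\label{cor:kl}
In any of Theorems~\ref{thm:cascade}--\ref{thm:hurwitz}, assume in addition that each $V_i(\cdot,0)$ is continuous and vanishes at the origin, and that
\begin{align}
|x_i|\le\sigma\big(\xi(t)^kV_i(x_i,t)\big)
\label{eq:quant}
\end{align}
for all $i$, $x_i$, and $t$, with a constant $k\ge0$ and a class ${\cal K}_\infty$ function $\sigma$. Then, every solution extends to $[0,T)$ and the interconnection is uniformly PT-C.
\end{corollary}

\noindent{\bf Proof of Corollary~\ref{cor:kl}:} The function $\alpha(r)=r+\max_{|x|\le r}|V(x,0)|$ is of class ${\cal K}_\infty$, and $K=\sup_t\xi^ke^{-\lambda\tau/2}$ is finite. The derivations of \eqref{eq:decay} use the solution only on $[0,t]$. Hence, as long as the solution exists, \eqref{eq:decay} and \eqref{eq:quant} give $|x(t)|\le\beta(|x(0)|,\xi(t)-\xi(0))$ with
\begin{align}
\beta(r,s)=N\sigma\big(K\kappa(\alpha(r))e^{-\lambda p_0Ts/2}\big).
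\end{align}
This bound excludes escape before $T$. The function $\beta$ is of class ${\cal KL}$ and $\xi$ is a blow-up function, as required.\pfend

\noindent{\bf Remark 4:} A positive-definite certificate in the sense of \cite{KKT24} vanishes at the origin and dominates a class ${\cal K}_\infty$ function of $|x_i|$, so it satisfies \eqref{eq:quant} with $k=0$. The condition also holds for the backstepping certificate $V_i=\frac12y_1^2+\frac c2(y_2+\varphi y_1)^2$ of \cite[Remark~2]{KKT24}, where $x_i=[y_1,y_2]^T$, $c>0$, and $\varphi$ is polynomially bounded. Indeed, $|x_i|\le(1+c^{-1/2}+\varphi)\sqrt{2V_i}$ in that case.

\section{Illustrative Examples}
\label{sec:examples}

The first example has a gain that is not polynomially bounded. The second separates the two notions in Definition~\ref{def:ptc}. In both, $p_0=1$.

\subsection{Example 1: Gains with Widely Different Growth}
Let $\varphi_1=\xi^2$ and $\varphi_2=e^{\xi^2}$, and consider the scalar systems
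\begin{align}
\dot x_1&=\varphi_1(t)\big(-x_1+\tfrac12\sin x_2\big),\nonumber\\
\dot x_2&=\varphi_2(t)\big(-x_2+\tfrac12x_1\big).
\end{align}
Since $|x_1x_2|\le\frac12(x_1^2+x_2^2)$, the functions $V_i=x_i^2$ satisfy \eqref{eq:ineq} with $a_1=a_2=\frac32$ and $b_{1,2}=b_{2,1}=\frac12$. We can take $P=I$ and $\lambda=\frac12$ in the proof of Theorem~\ref{thm:main}, which gives
\begin{align}
|V(t)|\le\sqrt3\,|V(0)|\,e^{-T(\xi(t)-1)/2}.
\end{align}
By Corollary~\ref{cor:kl}, the interconnection is uniformly PT-C. In comparison, the weighted-sum argument bounds $V_2$ by a multiple of $e^{\xi^2-\delta T(\xi-1)}$ with a constant $\delta>0$, and this bound diverges as $t\to T$.

\subsection{Example 2: Convergence Without Uniformity}
Let $g(r)=r/(1+r^2)$ and $h(y,t)=g(\tau e^\tau y)$, and consider
\begin{align}
\dot y&=-\xi^2y,\nonumber\\
\dot z&=-\xi^2\big(z-h(y,t)\big)+\xi^2e^\tau y\,g'(\tau e^\tau y).
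\end{align}
This system is smooth and has an equilibrium at the origin. Its solutions are
\begin{align}
y=y_0e^{-\tau},\qquad z=z_0e^{-\tau}+g(\tau y_0).
\end{align}
The function $V_1=y^2+(z-h)^2$ vanishes only at the origin and satisfies $\dot V_1=-2\xi^2V_1$. It is a certificate, since $h=g(\tau y_0)\to0$ along every solution.

Two uncoupled copies of this system satisfy \eqref{eq:ineq} with $\varphi_i=\xi^2$, $a_i=2$, and $b_{1,2}=b_{2,1}=1$. Hence, they meet all the hypotheses of \cite[Theorem~6]{KKT24}, with $P=I$. Start the first copy at $(y_0,z_0)=(\epsilon,0)$ and the second at the origin. Then, $z=\frac12$ when $\tau=1/\epsilon$. A ${\cal KL}$ estimate would give $\frac12\le\beta(\epsilon,0)$ for all $\epsilon>0$, which is impossible. Some additional hypothesis, such as that of Corollary~\ref{cor:kl}, is thus necessary for uniformity.

\section{Conclusion}
\label{sec:conclusion}

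The convergence theorems of \cite{KKT24} for cascade and feedback interconnections were derived from one inequality for the peak values of exponentially weighted certificates. For a diagonally stable network, a single weighted summation completes the proof. The gains cancel at the peaks, so they need only dominate a positive multiple of $(T-t)^{-2}$. A class ${\cal KL}$ estimate was also obtained under the additional conditions of Corollary~\ref{cor:kl}. Since the cancellation does not depend on the linearity of the coupling, monotone nonlinear couplings are a natural subject for further study.

\begin{thebibliography}{99}

\bibitem{SWHK17} Y.~Song, Y.~Wang, J.~Holloway, and M.~Krstic, ``Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time,'' \emph{Automatica}, vol.~83, pp.~243--251, 2017.

\bibitem{KKK20} P.~Krishnamurthy, F.~Khorrami, and M.~Krstic, ``A dynamic high-gain design for prescribed-time regulation of nonlinear systems,'' \emph{Automatica}, vol.~115, art.~108860, 2020.

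\bibitem{SYL23} Y.~Song, H.~Ye, and F.~L. Lewis, ``Prescribed-time control and its latest developments,'' \emph{IEEE Trans. Syst., Man, Cybern.: Syst.}, vol.~53, 2023.

\bibitem{Bin26} \"O.~Bing\"ol, ``From asymptotic to designer-assigned-time control: A review of stability notions, design mechanisms, and controller architectures,'' arXiv:2610.11964, 2026.

\bibitem{KKT24} P.~Krishnamurthy, F.~Khorrami, and A.~Tzes, ``Prescribed-time stability properties of interconnected systems,'' arXiv:2405.00224, 2024.

\bibitem{ZLZ24} G.~Zuo, M.~Li, and L.~Zhu, ``Small-gain theorem based distributed prescribed-time convex optimization for networked Euler-Lagrange systems,'' arXiv:2407.19496, 2024.

\bibitem{BBP78} G.~P. Barker, A.~Berman, and R.~J. Plemmons, ``Positive diagonal solutions to the Lyapunov equations,'' \emph{Linear Multilinear Algebra}, vol.~5, pp.~249--256, 1978.

\bibitem{Ran12} A.~Rantzer, ``Distributed control of positive systems,'' arXiv:1203.0047, 2012.

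\bibitem{FBJ16} H.~R. Feyzmahdavian, B.~Besselink, and M.~Johansson, ``Stability analysis of monotone systems via max-separable Lyapunov functions,'' arXiv:1607.07966, 2016.

\bibitem{DV75} C.~A. Desoer and M.~Vidyasagar, \emph{Feedback Systems: Input-Output Properties}. New York: Academic Press, 1975.

\bibitem{JTP94} Z.-P. Jiang, A.~R. Teel, and L.~Praly, ``Small-gain theorem for ISS systems and applications,'' \emph{Math. Control Signals Syst.}, vol.~7, pp.~95--120, 1994.

\bibitem{DRW07} S.~Dashkovskiy, B.~S. R\"uffer, and F.~R. Wirth, ``An ISS small gain theorem for general networks,'' \emph{Math. Control Signals Syst.}, vol.~19, pp.~93--122, 2007.

\bibitem{JL26} Z.-P. Jiang and T.~Liu, ``Three decades of the nonlinear ISS small-gain theorem: Theory, methodologies and applications,'' arXiv:2612.33852, 2026.

\bibitem{MH78} P.~J. Moylan and D.~J. Hill, ``Stability criteria for large-scale systems,'' \emph{IEEE Trans. Autom. Control}, vol.~23, pp.~143--149, 1978.

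\bibitem{PW67} M.~H. Protter and H.~F. Weinberger, \emph{Maximum Principles in Differential Equations}. Englewood Cliffs, NJ: Prentice-Hall, 1967.

\bibitem{LM09} T.~Lin{\ss} and N.~Madden, ``Layer-adapted meshes for a linear system of coupled singularly perturbed reaction-diffusion problems,'' \emph{IMA J. Numer. Anal.}, vol.~29, pp.~109--125, 2009.

\end{thebibliography}
\end{document}
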